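# Sharp Thresholds at Which Probabilistic Safety Forces Approximate Robust Invariance under Additive Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Ong and Xue proved that a stochastic system can be safe forever with positive probability only if its safe set contains a robust invariant set. This paper determines how far that theorem can be made quantitative. We consider Lipschitz dynamics, a compact convex safe set, and additive i.i.d. disturbances whose density is bounded above and below on a convex body $\mathbb D\subset\mathbb R^n$. A set is *$\epsilon$-robust* if it is invariant under a fixed set of disturbances of probability at least $1-\epsilon$. We prove that safety with probability $1/2$ for $\exp(C\epsilon^{-1}\ln(1/\epsilon))$ steps forces an $\epsilon$-robust set to exist. Moreover, every state whose infinite-time risk is below the reciprocal of this number lies in one. Only the constant $C$ can be improved, in every dimension and for every such law, once the Lipschitz constant and the safe set are large enough. The examples are polynomial systems whose degree depends on $\epsilon$. If invariance is required for the scaled support $(1-\epsilon)\mathbb D$, the sharp power of $1/\epsilon$ rises from $1$ to $(n+1)/2$ for balls and to $n$ for polytopes. The upper bound rests on a volume inequality for difference sets.

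## 1 Introduction

A stochastic system can be safe in two senses. It may be unlikely to leave its safe set, or it may be unable to leave whatever the disturbances do. Wu, Ong and Xue [1] showed that these notions meet at the infinite horizon. For continuous dynamics, a compact safe set and i.i.d. disturbances with compact support, some state is safe forever with positive probability exactly when a robust invariant set exists. On this equivalence they built a probably approximately correct (PAC) method, which certifies infinite-time safety by imposing worst-case conditions on sampled disturbances.

The equivalence concerns a limit. It says nothing about a system that is safe for a very long finite time, and it does not locate states whose risk is tiny but positive. In these cases one can only hope for invariance under *most* disturbances. Call a set $\epsilon$-robust if it is invariant under a fixed set of disturbances of probability at least $1-\epsilon$. Scenario programs for invariance produce sets of this kind [2,3], and such a set guarantees safety for about $1/\epsilon$ steps. We ask the converse question: how much probabilistic safety forces an $\epsilon$-robust set to exist?

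We answer it for Lipschitz dynamics, a compact convex safe set, and additive disturbances with a density bounded above and below on a convex body $\mathbb D$. There are three contributions.

1. **A quantitative equivalence.** A safe horizon of $\exp(C\epsilon^{-1}\ln(1/\epsilon))$ suffices, and so does an infinite-time risk below its reciprocal. The dimension and the shape of $\mathbb D$ affect only $C$.
2. **Matching lower bounds.** For every such disturbance law, polynomial systems attain both thresholds up to the constant. Their Lipschitz constant and safe set are fixed and sufficiently large, while their degree depends on $\epsilon$. On one of them, a state has risk at most $\epsilon^{c/\epsilon}$, yet the method of [1] at confidence $1-\delta$ certifies risk $\epsilon$ there with probability at most $\delta$, for every template.
3. **The cost of scaling the support.** The usual way to discard rare disturbances is to shrink $\mathbb D$. We find the sharp threshold for this choice too, in terms of the smallest cap of $\mathbb D$. For balls and polytopes in dimension at least two, it is much larger.

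### Related Work

**Safety and invariance.** Tkachev and Abate [4] related positive infinite-horizon safety to almost-sure invariant sets, and [1] passed from these to robust invariant sets. Both equivalences are qualitative. Finite-horizon PAC certification [2] and the linear theory of [5] derive probabilistic guarantees from robust ones, the direction opposite to ours. We know of no earlier sharp bound, uniform over the dynamics, in our direction.

**Escape under bounded noise.** Zmarrou and Homburg [6] showed that, in smooth families, escape times grow faster than any power near a bifurcation of an invariant set. Lamb, Olicón-Méndez and Rasmussen [7] computed related boundary asymptotics of stationary densities in dimension one. In dimension one, our lower bound is essentially the familiar estimate for a reflected random walk.

**Techniques.** Stopping a reachable-set iteration by means of a robustness margin goes back to Fränzle [8]. The geometric tools are Macbeath regions and their packing properties [9,10,11]. We have not seen the inequality in Lemma 1 elsewhere.

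*Organization.* Section 2 states the problem. Sections 3 and 4 give the upper and lower bounds, Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

*Notation.* $|A|$ is Lebesgue measure and $B_r$ is the closed Euclidean ball of radius $r$ about the origin. We write $A\pm A'=\{a\pm a':a\in A,a'\in A'\}$ and $s_+=\max(s,0)$. A convex body is a compact convex set with nonempty interior. The symbol $\asymp$ denotes equality up to positive constant factors.

## 2 Preliminaries

*System model.* We study
$$x(k+1)=g(x(k))+d(k),\qquad x(k)\in\mathbb R^n,\tag{1}$$
where the $d(k)$ are i.i.d. with law $\mathrm P$.

**Assumption 1.** The support of $\mathrm P$ is a convex body $\mathbb D\supseteq B_{r_0}$, with $r_0>0$. On $\mathbb D$, the law has a density between $p_->0$ and $p_+<\infty$. The safe set $\mathbb X$ is compact and convex, and $g$ is $L$-Lipschitz on $\mathbb X$.

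For $T\in\mathbb N\cup\{\infty\}$, let $V_T(x)$ be the probability that the trajectory from $x$ stays in $\mathbb X$ up to time $T$. The *risk* of $x$ is $1-V_\infty(x)$.

**Definition 1 (Approximate Robust Invariance).** For $\mathbb G\subseteq\mathbb D$, a nonempty set $\mathbb S\subseteq\mathbb X$ is *$\mathbb G$-invariant* if $g(\mathbb S)+\mathbb G\subseteq\mathbb S$. It is *$\epsilon$-robust* if it is $\mathbb G$-invariant for some closed $\mathbb G$ with $\mathrm P[\mathbb G]\ge1-\epsilon$.

The set $\mathbb G$ may not depend on the state. The $0$-robust sets are the robust invariant sets of [1].

**Definition 2 (Caps).** For a unit vector $\theta$ and $\eta\in(0,1)$, put $h_\theta=\max_{d\in\mathbb D}\theta\cdot d$ and
$$\mathrm{Cap}_\theta(\eta)=\{d\in\mathbb D:\theta\cdot d\ge(1-\eta)h_\theta\},\qquad v(\eta)=\min_\theta|\mathrm{Cap}_\theta(\eta)|.$$

Homotheties centered at a maximizer of $\theta\cdot d$ give
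$$|\mathrm{Cap}_\theta(\eta)|\ge\tfrac12|B_{r_0}|\,\eta^n,\qquad|\mathrm{Cap}_\theta(\eta/2)|\ge2^{-n}|\mathrm{Cap}_\theta(\eta)|.\tag{2}$$

**Problem 1.** Fix $\mathrm P$, $\mathbb X$ and $L$, and let $g$ range over all maps that are $L$-Lipschitz on $\mathbb X$. Determine, as $\epsilon\to0$:

- the supremum $T^*(\epsilon)$ of the horizons $T$ for which a system without an $\epsilon$-robust set can have $V_T(x)\ge1/2$ at some state;
- the infimum $q^*(\epsilon)$ of the risks of states that lie in no $\epsilon$-robust set.

Determine also $T^*_{\rm sc}(\eta)$ and $q^*_{\rm sc}(\eta)$, defined with $(1-\eta)\mathbb D$-invariant sets in place of $\epsilon$-robust sets.

## 3 From Probabilistic Safety to Invariant Sets

We show that a state lying in no approximately invariant set has a short path out of $\mathbb X$. Consider its reachable sets, step by step. None of them is approximately invariant, and we charge each failure to a separate portion of the volume of $\mathbb X$.

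### 3.1 A Volume Inequality

Charging the newly reached states does not work, because many disturbances, applied at different states, can lead to the same tiny region. We charge the points halfway along the offending transitions instead. In the next lemma, $A$ will be the set of undisturbed successors and $W$ the set of states not yet reached.

**Lemma 1 (Differences and Midpoints).** *There is a constant $C_n$, depending only on $n$, such that for every convex body $E$, compact set $A$ and open set $W$ in $\mathbb R^n$,*
$$|(W-A)\cap E|\le C_n\,\bigl|(A+\tfrac12E)\cap(W-\tfrac12E)\bigr|.$$

*Proof.* See Appendix A.1. ∎

### 3.2 Short Escape Paths

**Lemma 2 (Short Escape Paths).** *Let Assumption 1 hold, let $x\in\mathbb X$ and let $\epsilon,\eta\in(0,1/2]$. In each case below, some sequence of at most $N$ disturbances from $(1-\alpha)\mathbb D$ drives $x$ out of $\mathbb X$.*

*(a) The state $x$ lies in no $\epsilon$-robust set, $\alpha=\epsilon/(2np_+|\mathbb D|)$ and $N=\lfloor2C_np_+|\mathbb X|/\epsilon\rfloor+1$.*

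*(b) The state $x$ lies in no $(1-\eta)\mathbb D$-invariant set, $\alpha=\eta/2$ and $N=\lfloor16^n|\mathbb X|/v(\eta)\rfloor+1$.*

*Proof.* See Appendix A.2. ∎

The margin $\alpha$ lets the random trajectory follow such a path, with probability of order $\alpha^n$ per step.

**Theorem 1 (Quantitative Equivalence).** *Under Assumption 1, there is a constant $C$, depending only on $\mathbb D,p_\pm,|\mathbb X|$ and $L$, with the following property. For $\epsilon\in(0,1/2]$, put $H=\exp(C\epsilon^{-1}\ln(1/\epsilon))$.*

*(i) Every state with risk below $1/H$ lies in an $\epsilon$-robust set.*

*(ii) If there is no $\epsilon$-robust set, then $V_T(x)\le e^{-\lfloor T/H\rfloor}$ for all $x$ and $T$.*

*For $\eta\in(0,1/2]$, both statements hold for $(1-\eta)\mathbb D$-invariant sets with $H=\exp(C\,v(\eta)^{-1}\ln(1/\eta))$.*

*Proof.* See Appendix A.3. ∎

## 4 Matching Lower Bounds

### 4.1 Polynomial Systems with Slow Escape

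The examples are built around a long chain of states, arranged in layers whose thickness is of order $\eta$. A disturbance from a given cap advances the state by one link. Skipping ahead within a layer requires a large sideways disturbance, which costs the state at least one layer of height. Escape therefore takes a number of steps inversely proportional to the volume of the cap, and most of those steps need a nearly extreme disturbance.

**Theorem 2 (Slow Escape).** *For every law $\mathrm P$ as in Assumption 1, there are $L_0,R_0,c,\eta_0>0$ with the following property. Let $\mathbb X\supseteq B_{R_0}$ be compact and convex, let $\theta$ be a unit vector and let $0<\eta\le\eta_0$. Put*
$$H=\exp\bigl(c\,|\mathrm{Cap}_\theta(\eta)|^{-1}\ln(1/\eta)\bigr).$$
*Each statement below holds for some polynomial map $g$ that is $L_0$-Lipschitz on $\mathbb X$. Its degree may depend on $\eta$, $\theta$ and $\mathbb X$.*

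*(i) A robust invariant set exists and $V_\infty(0)\ge1-1/H$. However, every constant disturbance $d^+\in\mathrm{Cap}_\theta(\eta)$ drives the origin out of $\mathbb X$.*

*(ii) $V_T(0)\ge1-T/H$ for every finite $T$. However, there is no $\{d^-,d^+\}$-invariant set for any $d^+\in\mathrm{Cap}_\theta(\eta)$ and any $d^-\in\mathbb D$ with $\theta\cdot d^-\le0$.*

*Proof.* See Appendix A.4. ∎

Together, the two theorems solve Problem 1 up to constant factors in the exponents.

**Theorem 3 (Sharp Thresholds).** *Let Assumption 1 hold with $L\ge L_0$ and $\mathbb X\supseteq B_{R_0}$. As $\epsilon,\eta\to0$,*
$$\ln T^*(\epsilon)\asymp\ln\frac1{q^*(\epsilon)}\asymp\frac{\ln(1/\epsilon)}{\epsilon},\qquad\ln T^*_{\rm sc}(\eta)\asymp\ln\frac1{q^*_{\rm sc}(\eta)}\asymp\frac{\ln(1/\eta)}{v(\eta)}.$$
*The same holds if $g$ ranges only over polynomial maps, of unrestricted degree.*

*Proof.* See Appendix A.5. ∎

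### 4.2 Consequences for Scenario Programs

The procedure of [1] fixes a robust invariant target $\mathbb S$, a template with $m$ parameters, and numbers $\epsilon',\delta\in(0,1)$ and $\gamma>1$. It draws $M\ge\frac2{\epsilon'}(\ln\frac1\delta+m)$ samples $d^{(j)}$. It then computes a function $h$ that is nonpositive at all one-step successors outside $\mathbb X$ and satisfies
$$h(g(x)+d^{(j)})\ge\gamma h(x)\qquad(x\in\mathbb X\setminus\mathbb S,\ 1\le j\le M).\tag{3}$$
A state outside $\mathbb S$ is certified only if $h$ is positive there. The reported safety bound is $(1-\epsilon')^K$ for some $K\ge1$.

**Corollary 1 (Risk That the Procedure Cannot Certify).** *In the setting of Theorem 3, there is $c>0$ such that, for all small $\epsilon$, some polynomial system has a robust invariant set and risk at most $\epsilon^{c/\epsilon}$ at the origin. For every choice of target, template, $\gamma$ and $\epsilon'$, the procedure certifies $V_\infty(0)\ge1-\epsilon$ for this system with probability at most $\delta$.*

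The thresholds also determine how many samples an invariance program can tolerate.

**Corollary 2 (Tolerable Sample Size).** *In the setting of Theorem 3, there are $c,C>0$ such that the following holds for a set $D^M$ of $M$ i.i.d. samples, with $M$ large.*

*(a) If $V_T(x)\ge1/2$ for some $x$ and some $T\ge M^{CM}$, then a $D^M$-invariant set exists with probability at least $0.99$.*

*(b) Some polynomial system has $V_T(0)\ge0.99$ for all $T\le M^{cM}$, while a $D^M$-invariant set exists with probability at most $0.01$.*

*Proof of both corollaries.* See Appendix A.5. ∎

*Remark 1.* The upper bounds assert that an invariant set exists. They do not assert that a given template represents it. Nor do they give a useful solution of (3), which also requires sampled trajectories to reach the target.

## 5 Illustrative Examples

*Example 1 (Balls and polytopes).* For a Euclidean ball, $v(\eta)\asymp\eta^{(n+1)/2}$. For a polytope, a cap at a vertex together with (2) gives $v(\eta)\asymp\eta^n$. Theorem 3 yields the following orders.

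| Invariance required under | Support $\mathbb D$ | Logarithm of the threshold horizon |
|---|---|---|
| some set of probability $1-\epsilon$ | any convex body | $\epsilon^{-1}\ln(1/\epsilon)$ |
| $(1-\epsilon)\mathbb D$ | ball | $\epsilon^{-(n+1)/2}\ln(1/\epsilon)$ |
| $(1-\epsilon)\mathbb D$ | polytope | $\epsilon^{-n}\ln(1/\epsilon)$ |

Every row discards probability of order $\epsilon$. For $n\ge2$, scaling a ball or a polytope therefore cannot achieve the first row.

*Example 2 (The noise must be nondegenerate).* Take $x(k+1)=x(k)+\tau(2+d(k))$, with $\mathbb X=[-1,1]$ and $d(k)$ uniform on $[-1,1]$. The origin is surely safe for $\lfloor1/(3\tau)\rfloor$ steps, yet no nonempty subset of $\mathbb X$ is invariant under even one disturbance value. Letting $\tau\to0$ shows that no finite threshold horizon exists over the full system class of [1].

## 6 Conclusion

For Lipschitz systems with nondegenerate additive noise on a convex support, we found the optimal quantitative form of the equivalence in [1], up to constant factors in the exponents. Safety for $T$ steps forces invariance under all disturbances outside a set of probability $O(\ln\ln T/\ln T)$, and this rate cannot be improved in general.

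Two questions remain open. One is the threshold for polynomial systems of fixed degree. The other is whether the power $\epsilon^{-1}$ persists for nondegenerate noise that enters in a state-dependent way.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

For $u\in E$, let $\mathcal M(u)=\{z:u+z\in E,\ u-z\in E\}$. This is the Macbeath region at $u$, translated to the origin. It is convex and symmetric, and it has positive volume exactly when $u\in\operatorname{int}E$. We use three standard facts.

**(F1)** For $s\in[0,1]$, convexity gives $\mathcal M(su+(1-s)u')\supseteq s\mathcal M(u)+(1-s)\mathcal M(u')$.

**(F2)** If $u'=u+sz$ with $z\in\mathcal M(u)$ and $0\le s<1$, then
$$(1-s)\mathcal M(u)\subseteq\mathcal M(u')\subseteq(1+s)\mathcal M(u).$$
To see this, apply (F1) to $u'=(1-s)u+s(u+z)$ and to $u=\frac1{1+s}u'+\frac s{1+s}(u-z)$.

**(F3)** Suppose that a convex body $K$ has longest chord $\ell$ in some direction, and that its projection along that direction has volume $\pi$. Chord length is a concave function on the projection, so $\ell\pi/n\le|K|\le\ell\pi$. In a symmetric body, the central chord is a longest one. Hence origin-symmetric convex bodies $K\subseteq K'$ satisfy $K'\subseteq n\frac{|K'|}{|K|}K$.

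Put $Z=(W-A)\cap\operatorname{int}E$ and $U=(A+\frac12E)\cap(W-\frac12E)$. Since $|\partial E|=0$, it suffices to bound $|Z|$. If $d=w-a\in E$ with $a\in A$ and $w\in W$, then
$$\tfrac12(a+w)+\tfrac12\mathcal M(d)\subseteq U,\tag{4}$$
because $\frac12(a+w+z)=a+\frac12(d+z)=w-\frac12(d-z)$.

*Step 1: a packing.* Choose a maximal family of points $d_i\in Z$ for which the sets $R_i=d_i+\frac15\mathcal M_i$ are disjoint, where $\mathcal M_i=\mathcal M(d_i)$. The family is countable. Put $m_i=|\mathcal M_i|$ and $\Sigma=\sum_im_i\le5^n|E|$.

For any $d\in Z$, the set $d+\frac15\mathcal M(d)$ meets some $R_k$. Applying (F2) at a common point gives $\frac45\mathcal M(d)\subseteq\frac65\mathcal M_k$. Hence
$$\mathcal M(d)\subseteq\tfrac32\mathcal M_k,\qquad d\in d_k+\tfrac12\mathcal M_k.\tag{5}$$
In particular, $|Z|\le\Sigma$.

Write $d_i=w_i-a_i$ with $w_i\in W$ and $a_i\in A$. Put $z_i=\frac12(a_i+w_i)$ and $L_i=z_i+\frac14\mathcal M_i$. By (4), $L_i\subseteq U$. It remains to control the overlaps of the $L_i$.

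*Step 2: overlapping regions have a common upper bound.* Write $i\preceq k$ if $d_i\in d_k+5\mathcal M_k$ and $\mathcal M_i\subseteq6\mathcal M_k$. In that case,
$$R_i\subseteq K_k:=E\cap(d_k+7\mathcal M_k).$$
We claim that if $L_i$ meets $L_j$, then $i\preceq k$ and $j\preceq k$ for some $k$.

Let $\bar d=\frac12(d_i+d_j)$. By (F1), $z_j-z_i\in\frac14\mathcal M_i+\frac14\mathcal M_j\subseteq\frac12\mathcal M(\bar d)$. The mixed difference
$$d'=w_j-a_i=\bar d+(z_j-z_i)$$
belongs to $W-A$. By (F2), $\mathcal M(\bar d)\subseteq2\mathcal M(d')$, so $d'\in Z$.

Let $k$ be given by (5) for $d'$. Then $\mathcal M(\bar d)\subseteq3\mathcal M_k$, and so $\mathcal M_i\subseteq2\mathcal M(\bar d)\subseteq6\mathcal M_k$. Since $d_i-\bar d\in\mathcal M(\bar d)$,
$$d_i-d_k=(d_i-\bar d)+(\bar d-d')+(d'-d_k)\in(3+\tfrac32+\tfrac12)\mathcal M_k.$$
Thus $i\preceq k$, and the same computation gives $j\preceq k$.

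*Step 3: discarding thin regions.* Let $\lambda=1/(4n\,35^n)$. Call $i$ *thin* if $i\preceq k$ and $m_i<\lambda^nm_k$ for some $k$.

For such a pair, (F2) gives $|\mathcal M(q)|<(2\lambda)^nm_k$ for all $q\in R_i$. On the other hand, (F1) gives $\mathcal M(q)\supseteq2\lambda\mathcal M_k$ for all $q$ in
$$K_k'=2\lambda d_k+(1-2\lambda)K_k\subseteq K_k.$$
Hence $R_i\subseteq K_k\setminus K_k'$, a set of volume at most $2n\lambda7^nm_k$. The $R_i$ are disjoint, so
$$\sum_{i\text{ thin}}m_i\le5^n\sum_k2n\lambda7^nm_k=\tfrac12\Sigma.$$

*Step 4: the remaining regions.* Suppose that $i$ is not thin and that $L_j$ meets $L_i$. Take $k$ from Step 2. Then $\mathcal M_i\subseteq6\mathcal M_k$ and $m_k\le\lambda^{-n}m_i$. By (F3), $6\mathcal M_k\subseteq\Lambda\mathcal M_i$ with $\Lambda=n(6/\lambda)^n$. Therefore
$$R_j\subseteq d_k+7\mathcal M_k\subseteq d_i+12\mathcal M_k\subseteq d_i+2\Lambda\mathcal M_i.$$
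By disjointness of the $R_j$, the sum of $m_j$ over all such $j$ is at most $(10\Lambda)^nm_i$.

Choose a maximal set $I$ of non-thin indices whose $L_i$ are disjoint. Every non-thin $L_j$ meets one of these, so
$$\tfrac12\Sigma\le(10\Lambda)^n\sum_{i\in I}m_i=(40\Lambda)^n\sum_{i\in I}|L_i|\le(40\Lambda)^n|U|.$$
The lemma follows with $C_n=2(40\Lambda)^n$. ∎

### A.2 Proof of Lemma 2

Let $E=(1-\alpha)\mathbb D$, $S_0=\{x\}$ and $S_{j+1}=S_j\cup(g(S_j)+E)$. Suppose, for a contradiction, that $S_N\subseteq\mathbb X$. The sets $S_0,\dots,S_N$ are then compact. For $j<N$, put
$$A_j=g(S_j),\qquad W_j=\mathbb R^n\setminus S_j,\qquad U_j=(A_j+\tfrac12E)\cap(W_j-\tfrac12E).$$
Since $E$ is convex and contains $0$, we have $U_j\subseteq A_j+E\subseteq\mathbb X$.

The $U_j$ are disjoint. Indeed, a common point of $U_i$ and $U_j$ with $i<j$ would give a point of $W_j$ in $A_i+\frac12E+\frac12E=A_i+E\subseteq S_j$. Thus $\sum_{j<N}|U_j|\le|\mathbb X|$. We contradict this in each case.

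*(a)* The set $S_j$ contains $x$ and is invariant under the closed set $\mathbb G_j=\{d\in E:A_j+d\subseteq S_j\}$. Hence $\mathrm P[\mathbb G_j]<1-\epsilon$. Also $\mathrm P[\mathbb D\setminus E]\le n\alpha p_+|\mathbb D|=\epsilon/2$. Therefore
$$|(W_j-A_j)\cap E|=|E\setminus\mathbb G_j|\ge\frac{\epsilon}{2p_+}.$$
Lemma 1 gives $|U_j|\ge\epsilon/(2C_np_+)$, so $\sum_{j<N}|U_j|>|\mathbb X|$.

*(b)* Since $S_j$ is not $(1-\eta)\mathbb D$-invariant, some $d\in(1-\eta)\mathbb D\subseteq\operatorname{int}E$ lies in $W_j-A_j$. By (4), $|U_j|\ge2^{-n}|\mathcal M(d)|$.

We compare $\mathcal M(d)$ with a cap, as in [11]. By (F1) and the Brunn–Minkowski inequality, $|\mathcal M(\cdot)|^{1/n}$ is concave on $E$. So there is a unit vector $\theta$ such that $|\mathcal M(q)|\le|\mathcal M(d)|$ on $K=\{q\in E:\theta\cdot q\ge\theta\cdot d\}$. By Fubini's theorem,
$$2^{-n}|K|^2=\int_K|K\cap(2q-K)|\,dq\le|K|\,|\mathcal M(d)|.$$
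Moreover, $K\supseteq(1-\eta/2)\mathrm{Cap}_\theta(\eta/2)$, so (2) gives $|K|\ge4^{-n}v(\eta)$. Hence $|U_j|\ge16^{-n}v(\eta)$, and again $\sum_{j<N}|U_j|>|\mathbb X|$. ∎

### A.3 Proof of Theorem 1

Let $x$ lie in no invariant set of the relevant kind. Lemma 2 gives a path $x=x_0,\dots,x_\ell$ with $\ell\le N$ and disturbances $d_k\in(1-\alpha)\mathbb D$, in which only $x_\ell$ is outside $\mathbb X$. Put $r=\alpha r_0/(1+L)$.

If $y\in\mathbb X\cap(x_k+B_r)$ and $z\in x_{k+1}+B_r$, then
$$z-g(y)\in d_k+B_{\alpha r_0}\subseteq\mathbb D.$$
So the successor of $y$ has density at least $p_-$ on $x_{k+1}+B_r$. By convexity of $\mathbb X$, at least half of $x_\ell+B_r$ lies outside $\mathbb X$. The trajectory from $x$ therefore exits within $N$ steps with probability at least
$$q=\tfrac12\bigl(p_-|B_r|\bigr)^N.$$
The values of $\alpha$ and $N$ in Lemma 2 give $N\lceil1/q\rceil\le H$ for a suitable $C$. This proves (i).

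In (ii), the bound applies at every state. By the Markov property, each block of $N\lceil1/q\rceil$ steps is survived with conditional probability at most $e^{-1}$. ∎

### A.4 Pro of Theorem 2

Constants $c,C$ depend only on $\mathrm P$ and may change from line to line. We take $\eta\le1/40$.

*Step 1: coordinates.* Choose $u\in\mathbb D$ with $\theta\cdot u=h_\theta$. Write $x=y+tu$ with $y\in\theta^\perp$, identify $x$ with $(y,t)$, and call $t=t(x)$ its *height*. This change of coordinates has distortion at most $C$. For $d\in\mathbb D$, put $e=u-d$. Then $t(e)\ge0$, and $d\in\mathrm{Cap}_\theta(\eta)$ exactly when $t(e)\le\eta$.

Let $Y$ be the $y$-projection of $u-\mathrm{Cap}_\theta(\eta)$. That body contains the segment $[0,\eta u]$, so (F3) gives $\eta|Y|\le C|\mathrm{Cap}_\theta(\eta)|$. It also contains $\eta(u-d)$ for $d\in B_{r_0}\cap\theta^\perp$, so $Y$ contains the ball of radius $r_0\eta$ about $0$.

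By John's theorem, $Y$ lies in a rectangular box of volume at most $C|Y|$. Use the directions of its edges as coordinate axes $y^1,\dots,y^{n-1}$. Let $w_a$ be the larger of $\eta$ and its $a$-th side length. Then
$$\eta\le w_a\le C,\qquad\eta\prod_aw_a\le C|\mathrm{Cap}_\theta(\eta)|.\tag{6}$$
Define the norm $\|(y,t)\|_*=\max\{|t|/\eta,\ \max_a|y^a|/w_a\}$. Since $u-\mathbb D$ is convex and contains $0$,
$$e\in u-\mathbb D,\quad t(e)\le s\eta,\quad s\ge1\quad\Longrightarrow\quad\|e\|_*\le s.\tag{7}$$
For $n=1$, there are no $y$-coordinates and empty products equal $1$.

*Step 2: the chain.* Let $J_a$ be the largest power of the $a$-th prime, possibly $1$, that does not exceed $\max(1,1/w_a)$. Put $J=\prod_aJ_a$, so that $J\ge c/\prod_aw_a$.

Let $\sigma_a$ be the cycle on $\{0,\dots,J_a-1\}$ that visits the even numbers in increasing order and then the odd numbers in decreasing order. It moves each number by at most $2$. For $j\ge0$, define $z_j=(y_j,t_j)$ by
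$$y_j^a=8w_a\,\sigma_a^j(0),\qquad t_j=5\eta\lfloor j/J\rfloor.$$
The $J_a$ are pairwise coprime, so $y_i=y_j$ exactly when $i\equiv j\pmod J$. Hence $\|z_i-z_j\|_*\ge5$ for $i\ne j$. Also $z_0=0$ and $0\le y_j^a\le8$.

*Step 3: the dynamics.* For $0\le b<J_a$, let $\pi_a$ take the value $8w_a\sigma_a(b)$ within distance $3w_a$ of $8w_ab$. Interpolate linearly between these intervals and extend by constants beyond them. Then $\pi_a:\mathbb R\to[0,8]$ is $20$-Lipschitz. Let $\pi$ apply the $\pi_a$ coordinatewise.

Let $\chi(t)$ be $0$ for $t\le-1/4$, be $1$ for $t\ge-1/8$, and be linear in between. Take $\beta=1/2$ for part (i) and $\beta=0$ for part (ii). Define
$$\psi_j(x)=t_{j+1}-14\eta\bigl(\|x-z_j\|_*-2\bigr)_+,\qquad F(x)=\Bigl(\chi(t)\pi(y),\ \max\bigl\{-\beta,\max_j\psi_j(x)\bigr\}\Bigr).$$
With $\rho=\|x-z_j\|_*$, we have $t_{j+1}\le t(x)+(\rho+5)\eta$. It follows that the maximum over $j$ is attained, and that
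$$\psi_j(x)\le t(x)+7\eta,\qquad\psi_j(x)\le t(x)+(33-13\rho)\eta\le t(x)-6\eta\ \text{ if }\rho\ge3.\tag{8}$$
Because $w_a\ge\eta$, the map $F$ is $C$-Lipschitz. Moreover,
$$\|x-z_j\|_*\le2\ \Longrightarrow\ F(x)=z_{j+1},\qquad t(x)\le-\tfrac14\ \Longrightarrow\ F(x)=(0,-\beta).\tag{9}$$
For the first implication, $\psi_j(x)=t_{j+1}$, while all other chain points have $\rho\ge3$, so (8) applies to them. For the second, all chain points have $\rho\ge1/(4\eta)$, and (8) gives $\psi_j(x)\le-1$.

Mollify $F$ and approximate the result in $C^1$. This gives a polynomial $\tilde F$ with $\|\tilde F-F\|_*\le1$ on $\mathbb X$ and a Lipschitz constant on $\mathbb X$ at most $L_0=L_0(\mathrm P)$. Set $g=\tilde F-u$. While $x(k)\in\mathbb X$, system (1) reads
$$x(k+1)=F(x(k))+\zeta(k)-e(k),\qquad\|\zeta(k)\|_*\le1.\tag{10}$$
Let $s_k$ be the height of $F(x(k))$. By (8),
$$s_{k+1}\le\max\{-\beta,\ s_k+8\eta-t(e(k))\}.\tag{11}$$
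Choose $R_0=R_0(\mathrm P)$ so that the right side of (10) lies in $B_{R_0}$ whenever $s_k\le1$.

*Step 4: worst-case behavior.* Suppose that $F(x(k))=z_j$ and that the disturbance is $d^+\in\mathrm{Cap}_\theta(\eta)$. By (7), (9) and (10), $F(x(k+1))=z_{j+1}$. Since $t_j\to\infty$, repeating $d^+$ forces an exit from $\mathbb X$. This applies to the origin, where $F(0)=z_1$.

If $\beta=1/2$, then (9) and (10) show that $\mathbb X\cap\{t\le-1/4\}$ is a robust invariant set.

If $\beta=0$, start anywhere in $\mathbb X$ and repeat $d^-$, for which $t(e)\ge1$. Unless the trajectory exits first, (11) eventually gives $s_k=0$. One more step gives $F(x(k+1))=z_0$ by (9), and repeating $d^+$ then forces an exit. So no $\{d^-,d^+\}$-invariant set exists.

*Step 5: there are no shortcuts.* Define
$$Q_j=\{z:t(z)\le t_j-5\eta\}\cup\{(y_i,s):i\le j,\ t_i=t_j,\ s\le t_j\}.$$
These sets increase with $j$, and points of $Q_j$ have height at most $t_j$. We claim that, if $t_j\ge5\eta$, $z\in Q_j$, $\|\zeta\|_*\le1$ and $e\in u-\mathbb D$, then
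$$F(x)\in Q_{j+1}\quad\text{for }x=z+\zeta-e.\tag{12}$$

Note that $t(x)\le t_j+\eta$. If $F(x)$ has height at most $t_j-5\eta$, the claim is immediate. Otherwise its height is positive and equals some $\psi_i(x)>t(x)-6\eta$. By (8), $\|x-z_i\|_*<3$. Hence $F(x)=(y_{i+1},s)$ with $s\le t_{i+1}$, so $F(x)\in Q_{i+1}$. It remains to show that $i\le j$.

Since $t_i<t(x)+3\eta\le t_j+4\eta$, we have $t_i\le t_j$. If $t_i<t_j$, then $i<j$. If $t_i=t_j$, then
$$t(z)-t(e)>t_j-4\eta.$$
This forces $z=(y_{i'},s')$ with $i'\le j$ and $t_{i'}=t_j$. It also forces $t(e)<4\eta$, so $\|e\|_*\le4$ by (7). Consequently,
$$|y_i^a-y_{i'}^a|<(3+1+4)w_a\qquad\text{for every }a.$$
The chain coordinates are multiples of $8w_a$, so $z_i=z_{i'}$ and $i=i'\le j$. This proves (12).

*Step 6: the probability of escape.* Start from the origin, where $s_0\le5\eta$. Before any exit, there is a first time $k_1$ with $s_{k_1}>1$. Let $k_0<k_1$ be the last earlier time with $s_{k_0}\le1/2$, and put $\ell=k_1-k_0$.

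Let $j$ be the first index with $t_j\ge1/2+5\eta$. It is a multiple of $J$, and $F(x(k_0))\in Q_j$. By (12), $t_{j+\ell}>1$. Thus $5\eta\ell/J>1/2-10\eta\ge1/4$, and (6) gives
$$\ell\ge\ell_0:=\frac J{20\eta}\ge\frac c{|\mathrm{Cap}_\theta(\eta)|}.$$
Summing (11), whose maximum is not attained at $-\beta$ during these steps, gives
$$\sum_{k_0\le k<k_1}t(e(k))\le8\eta\ell.\tag{13}$$

The variables $t(e(k))$ are i.i.d. and nonnegative, with density at most $C$. For fixed $k_0$ and $\ell$, Markov's inequality bounds the probability of (13) by
$$\bigl(\exp(8)\,\mathrm E\exp(-t(e)/\eta)\bigr)^\ell\le(C\eta)^\ell.$$
For $\eta_0$ small enough, the sum of these bounds over $\ell\ge\ell_0$ is at most $\eta^{\ell_0/4}\le1/H$. A union bound over $k_0<T$ gives $V_T(0)\ge1-T/H$, which completes (ii).

For (i), if $s_k=-1/2$, then the next state lies in the robust invariant set of Step 4. An exiting trajectory therefore has $s_k>-1/2$ for all $k\le k_1$. We may then sum (11) from time $0$, so (13) holds for the window $[0,k_1)$, whose length is at least $\ell_0$. No union over starting times is needed, and $V_\infty(0)\ge1-1/H$. ∎

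### A.5 Proofs of Theorem 3 and the Corollaries

*Theorem 3.* Theorem 1 gives all the upper bounds.

For the lower bounds in $\eta$, apply Theorem 2 with $\theta$ attaining $v(\eta)$. The set $(1-\eta)\mathbb D$ contains both $d^-=0$ and $d^+=(1-\eta)u\in\mathrm{Cap}_\theta(\eta)$.

For the lower bounds in $\epsilon$, fix any $\theta$. By continuity, choose $\eta$ with
$$\mathrm P[\mathrm{Cap}_\theta(\eta)]=2\epsilon.\tag{14}$$
The cap has volume at most $2\epsilon/p_-$, and (2) gives $\eta\le C\epsilon^{1/n}$. So the number $H$ in Theorem 2 is at least $\epsilon^{-c/\epsilon}$ for small $\epsilon$. For small $\epsilon$, every set of probability at least $1-\epsilon$ meets both the cap and $\{d\in\mathbb D:\theta\cdot d\le0\}$.

In both cases, Theorem 2 shows that the threshold horizon is at least $\lfloor H/2\rfloor$ and the threshold risk is at most $1/H$. ∎

*Corollary 1.* Use Theorem 2(i) with (14). The origin lies in no robust invariant set, so a reported bound of at least $1-\epsilon$ requires $\epsilon'\le\epsilon$. The samples then miss the cap with probability at most $\exp(-2\epsilon M)\le\delta$.

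Suppose that some sample $d^+$ lies in the cap. Under the constant disturbance $d^+$, the origin leaves $\mathbb X$, so it does not visit the target first. If $h(0)>0$, then (3) keeps $h$ positive up to and including the first state outside $\mathbb X$. But $h$ is nonpositive there. Hence the origin is not certified. ∎

*Corollary 2.* For (a), apply Theorem 1(ii) with $\epsilon=1/(100M)$. All samples lie in the resulting set $\mathbb G$ with probability at least $0.99$.

For (b), use Theorem 2(ii) with (14) and $\epsilon=3/M$. The samples miss the cap with probability at most $\exp(-6)$. They miss $\{d\in\mathbb D:\theta\cdot d\le0\}$ with probability tending to $0$. If they meet both sets, no $D^M$-invariant set exists. ∎
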